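\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\Sr}{\mathcal{S}^{\circ}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Qr}{\mathcal{Q}^{\circ}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{Forming Generic Shapes with High Probability\\
using Anonymous Bearing-only Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers $n\ge6$ identical memoryless single-integrator agents in the plane or in space.
Each agent measures the bearings of all the others as an unordered list in its own frame.
It has no distances, identities, compass, common handedness or communication.
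Fix a generic target shape (or a regular polygon in the plane), a probability density for the initial positions, and $\delta>0$.
We prove that there is a smooth control law, the same for all agents, under which with probability at least $1-\delta$ the agents avoid collisions and converge exponentially to a stationary formation of the target shape.
The main step shows that a small motion brings the formation to a manifold on which the bearings seen by any one agent determine the whole shape.
The result is an existence theorem: the law depends on the target, the density and $\delta$, and we do not bound its complexity or the length of the transient.
\end{abstract}

\section{Introduction}

A camera reports the directions of nearby robots.
It does not directly report how far away they are or which robot is which.
Work on formation control can be sorted by how it deals with these two missing pieces of information.

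The first is distance.
Basiri, Bishop and Jensfelt \cite{basiri} controlled a triangle using only the angle measured at each agent.
Zhao, Lin, Peng, Chen and Lee \cite{source} proved local stability for a ring of any size.
Angles along a ring do not fix its shape, and they proposed as a next step the study of general formations, in which an agent is subject to several angle constraints.
Chen, Cao and Li \cite{chen} treated planar formations built by adding one agent at a time.
Global or almost global convergence has been obtained for broad classes of formations with further resources, such as a common frame or exchanged orientation information \cite{zelazo}, or relative positions \cite{li,tree}.
In all these works an agent knows its role in the target and knows which measurement belongs to which neighbor.

The second is identity.
Pattern formation by identical memoryless robots is well understood when every robot sees the positions of the others \cite{suzuki,yamashita}, and this includes the regular polygon \cite{circle}.
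Such a robot sees the entire shape.
Anonymous robots that sense only bearings are known to be able to gather \cite{gordon}.
Anonymous measurements can also be used for localization if the robots exchange them \cite{franchi}.

We remove distance and identity together, and allow neither memory nor communication.
Every agent sees all the others, and its velocity is a fixed function of the unordered list of its bearings.
The difficulty is that this list leaves $n-2$ parameters of the shape undetermined.
In particular, an agent may see exactly what it would see in the target while the formation is far from the target.

Our main result, Theorem~\ref{thm:main}, is that such agents can still form a prescribed shape.
It holds for $n\ge6$ agents in dimension two or three, for every target in an open dense set of full measure, and for regular polygons in the plane.
Given any density for the initial positions and any $\delta>0$, some smooth law succeeds without collisions with probability at least $1-\delta$.
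All angles of the formation converge to their target values, and the agents need not start near the target.
We know of no earlier nonlocal result for prescribed shapes under this sensing model.
Unlike \cite{source,chen,zelazo,li,tree}, we need all-to-all sensing.

The starting point is the Lyapunov identity of \cite{source}, which remains true when an agent sums all of its bearings.
This sum requires no identities.
With a periodic error function, the resulting law locks one scalar per agent after a very small motion.
The $n-1$ scalars locked by the other agents are one more than an agent needs to recover its $n-2$ missing parameters, and the extra one removes all ambiguity.
The agents then move together along paths on which they can always recognize the shape.
Storing information in the configuration is a familiar idea for memoryless robots \cite{das}, and passing a system from one basin to the next is the sequential composition of \cite{burridge}.

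Section~\ref{sec:problem} states the problem and the form of the law.
Section~\ref{sec:prelim} collects the tools.
Section~\ref{sec:stability} treats stability of the target and of the locked formations.
Section~\ref{sec:behavior} joins the two and proves the main theorem, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

Throughout, $d\in\{2,3\}$ and $n\ge6$.
Smooth means $C^\infty$, and a null set in a manifold has Lebesgue measure zero in every chart.
Agent $i$ is at $z_i\in\R^d$.
The configurations $z=(z_1,\dots,z_n)$ without collisions form a connected open set $\mathcal C\subset\R^{dn}$.
On $\mathcal C$ put
\begin{align*}
\ell_{ij}=\|z_j-z_i\|,\qquad g_{ij}=\frac{z_j-z_i}{\ell_{ij}},\qquad
P_{ij}=I-g_{ij}g_{ij}^T,\qquad \rho=\Big(\sum_i\|z_i-\bar z\|^2\Big)^{1/2},
\end{align*}
where $\bar z$ is the centroid.
The indices serve only the analysis and are unknown to the agents.

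\subsection{Target Formation}

A \emph{shape} is an affinely spanning configuration in $\mathcal C$, taken modulo translation, scaling and the orthogonal group $O(d)$.
Prescribing a shape is the same as prescribing all angles subtended at all agents.
The shapes form a manifold $\Sh$ of dimension $N=dn-d(d+1)/2-1$, on which we fix a Riemannian metric.

\begin{assumption}\label{as:target}
Either the target shape $x^*$ belongs to the open dense set $\mathcal G$ of full measure given in Lemma~\ref{lem:generic}, or $d=2$ and $x^*$ is the regular $n$-gon.
\end{assumption}

\subsection{Proposed Control Law}

A \emph{law} is a smooth map $U:(\mathbb S^{d-1})^{n-1}\to\R^d$ that is symmetric in its arguments and satisfies
$U(Rg_1,\dots,Rg_{n-1})=RU(g_1,\dots,g_{n-1})$ for all $R\in O(d)$.
The closed loop is
\begin{align}\label{eq:loop}
\dot z_i=u_i(z):=U\big((g_{ij})_{j\ne i}\big),\qquad i=1,\dots,n.
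\end{align}
Thus an agent may list its bearings in any order and in any orthonormal frame.
Agents are points that do not occlude each other, and equal bearings are listed with multiplicity.

The vector field $\rho u$ is invariant under similarities.
It induces a smooth vector field $\xi_U$ on $\Sh$, which is linear in $U$.
Its integral curves, the \emph{trajectories of $U$}, are the shapes of solutions of \eqref{eq:loop} in the rescaled time $\int dt/\rho$.
We say that $U$ \emph{stabilizes} $x^*$ if $u=0$ at $x^*$ and $x^*$ is a locally exponentially stable equilibrium of $\xi_U$.

\begin{remark}\label{rem:time}
Suppose $U$ stabilizes $x^*$ and a trajectory converges to $x^*$.
In rescaled time, $\|u\|$ decays exponentially and bounds the derivative of $\log\rho$.
So $\rho$ has a finite positive limit and the two times are comparable.
The solution of \eqref{eq:loop} therefore exists for all $t\ge0$, has no collision, and converges exponentially to a configuration of shape $x^*$.
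For this reason we use rescaled time for all trajectories below.
\end{remark}

Let $s_i=\sum_{j\ne i}g_{ij}$ and $r_i=\|s_i\|^2/2$.
We write $s$ and $r$ for the same expressions in the arguments of a law.
Our law has the form
\begin{align}\label{eq:law}
U=U_1+\lambda(Z+\eta Z')+Y,\qquad
U_1=\sum_b\chi_b\,\omega_b\sin(\omega_b r+\beta_b)\,s ,
\end{align}
where the $\chi_b$ are finitely many cutoff functions.
The term $U_1$ locks each $r_i$ at a nearby level.
The small terms $Z$ and $Z'$ bring the locked formations close to finitely many shapes, and $Y$ carries those shapes to the target.

\begin{remark}
If $s_i$ is summed over two ring neighbors only, then $r_i=1+\cos\theta_i$, where $\theta_i$ is the angle between them.
The law $\dot z_i=(r_i-r_i^*)s_i$ is then the exponentially stabilizing law of \cite{source}.
\end{remark}

\section{Preliminary Results}\label{sec:prelim}

\subsection{Views}

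Encode a list of bearings $g=(g_j)$ by the polynomial $p_g(v)=\prod_j(1+g_j^Tv)$ in $v\in\R^d$.
By unique factorization, $p_g$ determines the list up to order.
Let $\mathcal P$ be the space of polynomials of degree at most $n-1$, with an $O(d)$-invariant norm, and let $\Q=\mathcal P/O(d)$ have the quotient metric.
The orbits with trivial stabilizer form an open subset $\Qr$, which is a smooth manifold.

The \emph{view} $q_i(x)\in\Q$ of agent $i$ in the shape $x$ is the orbit of the polynomial of its bearings.
Note that $r_i$ is a function of $q_i$.
The views of a set of shapes are all the $q_i(x)$ with $x$ in that set.
By averaging over $O(d)$ we obtain smooth cutoff functions on $\Q$, and a cutoff times a law is a law.
A law is \emph{supported in} $O\subset\Q$ if it vanishes at all views outside a compact subset of $O$.

Let $\Sr$ be the open set of shapes in which the $n$ views are distinct and lie in $\Qr$, and every agent sees at least $n-2$ distinct directions.

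\begin{lemma}\label{lem:regular}
The set $\Sh\setminus\Sr$ is covered by finitely many submanifolds of codimension at least $2$, and $\Sr$ is connected.
Each $q_i:\Sr\to\Qr$ has rank at least $3$ everywhere.
\end{lemma}
\begin{IEEEproof}
The excluded sets are semialgebraic and invariant under similarities, so it suffices to bound their codimension in $\R^{dn}$.
Collisions have codimension $d$, and nonspanning configurations have codimension $n-d$.
The map $z\mapsto(g_{ij})_{j\ne i}$ is a submersion on $\mathcal C$.
Hence seeing fewer than $n-2$ directions has codimension $2(d-1)$.

Suppose a view has a symmetry, so that $Rg_j=g_{\pi(j)}$ for a permutation $\pi$ and some $R\ne I$.
For fixed $R$, a cycle of $\pi$ of length $k\ge2$ removes at least $(k-1)(d-1)$ dimensions, and a fixed point removes at least one.
The total is at least $(n-1)(d-1)/2$.
Varying $R$ restores at most $d(d-1)/2$ dimensions.
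The codimension is thus at least $(d-1)(n-1-d)/2>1$.

Suppose $q_1=q_2$, so that some $R\in O(d)$ maps the bearings of agent $1$ to those of agent $2$ under a fixed matching.
For $j\ge3$, record $g_{1j}$ if $z_j$ is off the line $z_1z_2$, and its position on that line otherwise.
This takes at most $d-1$ parameters for each $j$.
Together with $z_1$, $z_2$ and $R$, these data determine $z$ by triangulation.
Since $R$ must send a known bearing to $g_{21}$, it has at most one free parameter.
The codimension is at least $n-3$.
The first sentence of the lemma follows.

Finally, $\dot p_g/p_g=\sum_j\dot g_j^Tv/(1+g_j^Tv)$.
Inspection of the poles shows that
\begin{align}\label{eq:kernel}
\dot p_g=0\quad\Longleftrightarrow\quad\sum_{j:\,g_j=e}\dot g_j=0\ \text{ for every direction }e.
\end{align}
So $g\mapsto p_g$ has rank at least $(d-1)(n-2)$, and $q_i$ has rank at least $(d-1)(n-2)-d(d-1)/2\ge3$.
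\end{IEEEproof}

Let $A\subset\Sr$ be a compact submanifold, possibly disconnected or with corners.
We call $A$ \emph{recognizable} if $(i,x)\mapsto q_i(x)$ is an injective immersion of $\{1,\dots,n\}\times A$.
On such a set, one view determines both the shape and the role of the viewer.

\begin{lemma}\label{lem:synthesis}
Let $A$ be recognizable, and let $X(x)\in T_x\Sh$ depend smoothly on $x\in A$.
Let $O$ be an open set containing the views of the support of $X$.
There is a law $Z$ supported in $O$ with $\xi_Z=X$ on $A$.
All its velocities vanish at those $x\in A$ where $X(x)=0$.
\end{lemma}
\begin{IEEEproof}
For $z$ of shape $x\in A$, let $u(z)$ be the unique vector orthogonal to the similarity orbit of $z$ such that $\rho u$ projects to $X(x)$.
We call $u$ the lift of $X$.
It is unchanged by translation and scaling, and it is $O(d)$-equivariant.

The polynomials that represent views of $A$ form a compact invariant submanifold of $\mathcal P$, possibly with corners.
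Such a polynomial smoothly determines $i$ and $x$.
Because its stabilizer is trivial, it also determines $z$ up to translation and scaling.
So $u_i(z)$ is a smooth equivariant function on this submanifold.
Extend it smoothly to $\mathcal P$ and make the extension equivariant by averaging.
Then multiply by a cutoff supported in $O$ that equals $1$ on the views of the support of $X$.
\end{IEEEproof}

\begin{lemma}\label{lem:curves}
(i) Let $\Gamma\subset\Qr$ be a countable union of smooth curves and points, and let $U$ be a law.
For almost every initial shape, the trajectory of $U$ stays in $\Sr$ and has no view in $\Gamma$, as long as it exists.

(ii) Let $F\subset\Q$ be finite.
Let $\gamma_1,\dots,\gamma_\nu:[-2,4]\cup[5,\infty)\to\Sr$ be smooth, and suppose that
\begin{align}\label{eq:paths}
(i,k,\tau)\mapsto q_i(\gamma_k(\tau))\ \text{ is an injective immersion that misses }F.
\end{align}
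Then the $\gamma_k$ extend to smooth paths $[-2,\infty)\to\Sr$ that satisfy \eqref{eq:paths}.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:regular}, near any point of $\Sr$ three suitable coordinates of $q_i$ form a submersion to $\R^3$.

(i) It follows that $q_i^{-1}(\Gamma)\cap\Sr$ is covered by countably many smooth images of manifolds of dimension at most $N-2$.
The same holds for $\Sh\setminus\Sr$.
Moving these sets by the flow adds at most one dimension, so the result is null.

(ii) We use the general position argument behind Whitney's embedding theorem.
Smooth extensions exist because $\Sr$ is connected, and they form a Baire space in the $C^\infty$ topology.
Different agents in one shape of $\Sr$ have different views.
So \eqref{eq:paths} can fail only if, for some $\tau\in(4,5)$,
\begin{align*}
q_i(\gamma_k(\tau))=q_j(\gamma_l(\tau'))\ \text{with }(l,\tau')\ne(k,\tau),\quad\text{or}\quad
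(q_i\circ\gamma_k)'(\tau)=0,\quad\text{or}\quad q_i(\gamma_k(\tau))\in F.
\end{align*}
Each case implies three scalar equations in at most two unknowns.
Perturbing the value or the derivative of $\gamma_k$ near $\tau$, and not near $(l,\tau')$, varies the three equations independently.
By Sard's theorem, the extensions with no solution in a given small compact set of unknowns are dense.
They also form an open set.
Countably many such compact sets cover all cases, and Baire's theorem completes the proof.
\end{IEEEproof}

\subsection{Generic Shapes}

For any motion $\dot z=u$ we have $\dot g_{ij}=P_{ij}(u_j-u_i)/\ell_{ij}$.
Hence
\begin{align}\label{eq:identity}
\sum_iu_i^T\dot s_i=-E(u),\qquad E(u)=\sum_{i<j}\frac{\|P_{ij}(u_i-u_j)\|^2}{\ell_{ij}}.
\end{align}
This is the computation of \cite{source} carried out on the complete graph.
If $E(u)=0$, then $u_i-u_j=\alpha_{ij}(z_i-z_j)$, and the $\alpha_{ij}$ agree on the sides of every nondegenerate triangle.
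Therefore, if the agents are not all collinear,
\begin{align}\label{eq:trivial}
E(u)=0\quad\Longrightarrow\quad u_i=\alpha z_i+v\ \text{ for all $i$, with }\alpha\in\R,\ v\in\R^d.
\end{align}
When $\dot z_i=\rho\sigma_is_i$, the vector $\mathbf r=(r_1,\dots,r_n)$ obeys
\begin{align}\label{eq:J}
\dot{\mathbf r}=-J\sigma,\qquad \sigma^TJ\sigma=\rho\,E\big((\sigma_is_i)_i\big).
\end{align}
The matrix $J$ depends only on the shape.
It is symmetric, since $J_{ij}=-\rho s_i^TP_{ij}s_j/\ell_{ij}$ for $i\ne j$.

\begin{lemma}\label{lem:generic}
There is an open dense set $\mathcal G\subset\Sr$ of full measure, invariant under renumbering, such that every $x\in\mathcal G$ has the following properties.
\begin{itemize}
\item[(i)] The numbers $r_1,\dots,r_n$ are distinct, and $J$ is positive definite.
\item[(ii)] For all $i\ne k$, the map $\big(q_i,(r_j)_{j\ne i,k}\big)$ is an immersion at $x$.
\item[(iii)] If $x'\in\Sh$ and $q_i(x')=q_i(x)$ for all $i$, then $x'=x$.
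\end{itemize}
\end{lemma}
\begin{IEEEproof}
We define $\mathcal G$ by requiring that $x\in\Sr$, that no three agents be collinear, and that the finitely many analytic functions named below be nonzero.
Since $\mathcal C$ is connected, it is enough to show that each function is nonzero somewhere on $\mathcal C$.

(i) The functions are $r_i-r_j$ and $\det J$.
For the first, put all agents on a line with $i$ at one end and $j$ next to it.
For the second, put agents $1$ and $2$ at $(0,\pm\epsilon)$ and the others at $(1,\epsilon h_j)$, where the $h_j$ are distinct and $h_3$ is the largest.
As $\epsilon\to0$, every $s_j$ has a nonzero limit, and
\begin{align*}
s_1\to(n-2,-1),\qquad s_2\to(n-2,1),\qquad s_3\to(-2,3-n).
\end{align*}
In the limit, the linear conditions $\alpha z_i+v\parallel s_i$ for $i=1,2,3$ force $v=0$ and then $\alpha=0$.
The same is true for small $\epsilon>0$, so $J$ is positive definite there by \eqref{eq:trivial}.

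(ii) Let $u$ be an infinitesimal motion that preserves $q_i$.
The bearings of agent $i$ are distinct, so by \eqref{eq:kernel} they undergo a common infinitesimal rotation.
After subtracting an infinitesimal similarity, we have $u_i=0$, $u_j=t_j(z_j-z_i)$ and $t_k=0$.
The equations $\dot r_j=0$ for $j\ne i,k$ form a square linear system in the remaining $t_j$.
Our function is its determinant.

Put $z_i=0$ and put the other agents on a regular $(n-1)$-gon centered at $0$.
Then $s_j=-\alpha_0z_j$ for $j\ne i$, with $\alpha_0>0$.
By \eqref{eq:identity}, a solution of the system satisfies $0=\sum_{j\ne i,k}t_j\dot r_j=\alpha_0E(u)$.
Since $u_i=u_k=0$, \eqref{eq:trivial} gives $u=0$.

(iii) We test a matching against a polynomial relation, as Boutin and Kemper \cite{boutin} do for unlabeled distances.
The cosines of the angles of any triangle, degenerate or not, are a zero of
\begin{align*}
T=c_1^2+c_2^2+c_3^2+2c_1c_2c_3-1.
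\end{align*}
Take distinct $i,j,k$.
Let $c_1=g_{il}^Tg_{il'}$ with $l\ne l'$ and $l\notin\{j,k\}$.
Let $c_2$ and $c_3$ be inner products of two bearings at $j$ and at $k$, respectively.
Our functions are all the resulting expressions $T(z)$.
Let $z_l$ approach $z_i$ from a direction $e$.
The limits of $c_2$ and $c_3$ do not depend on $e$, while $c_1=e^Tg_{il'}$ ranges over $[-1,1]$.
As $T$ is monic in $c_1$, it is not identically zero.

Now suppose $g'_{ij}=R_ig_{i,\pi_i(j)}$ for all $i\ne j$, where $g'$ denotes the bearings of $x'$, $R_i\in O(d)$ and the $\pi_i$ are permutations.
The relation for the triangle $ijk$ of $x'$ forces $\pi_i(j)\in\{j,k\}$.
This holds for every $k\ne i,j$, so $\pi_i(j)=j$.
Corresponding triangles of $x$ and $x'$ are therefore similar.
The ratio of corresponding distances is then constant, and $x'=x$.
\end{IEEEproof}

\subsection{Manifolds of Equilibria}

An $m$-dimensional manifold $M$ of equilibria of a smooth field $\xi$ on $\Sh$ is \emph{normally attracting} if the linearization at each of its points has $N-m$ eigenvalues with negative real part.
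We need two standard facts.
The first follows from the center-stable manifold theorem \cite[Theorem III.7]{shub} by a countable covering.
The second is the stable fibration of \cite{fenichel}, extended along the flow.

\begin{lemma}\label{lem:standard}
(i) The points whose trajectories converge to an equilibrium having an eigenvalue with positive real part form a null set.

(ii) If $M$ is normally attracting, the points whose trajectories converge to a point of $M$ form an open set.
The limit is a $C^1$ submersion from this set onto $M$.
\end{lemma}

\begin{lemma}\label{lem:drift}
Let $M$ be normally attracting for $\xi$.
Take coordinates $(a,y)$ near a cube $a\in[-4,4]^m$ of $M$, with $M=\{y=0\}$.
Let $\zeta$ be a smooth field that is tangent to $M$ on the cube.
There are $c,C,\epsilon_0,\lambda_0>0$, depending on $\zeta$ only through a $C^1$ bound, with the following property.
If $0\le\lambda\le\lambda_0$ and $\|y(0)\|\le\epsilon_0$, then the solution of $\xi+\lambda\zeta$ satisfies
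\begin{align}\label{eq:drift}
\|y(t)\|+\|\dot a(t)-\lambda\zeta(a(t),0)\|\le Ce^{-ct}\|y(0)\|
\end{align}
for as long as $a$ stays in the cube.
\end{lemma}
\begin{IEEEproof}
We have $\dot a=\lambda\zeta(a,0)+O(\|y\|)$ and $\dot y=H(a)y+O(\|y\|^2+\lambda\|y\|)$, where $H(a)$ is Hurwitz.
Let $\Pi(a)$ solve $H^T\Pi+\Pi H=-I$.
The derivative of $y^T\Pi(a)y$ is $-\|y\|^2+O\big((\|y\|+\lambda)\|y\|^2\big)$.
This is at most $-\|y\|^2/2$ for small $\|y\|$ and $\lambda$, which gives \eqref{eq:drift}.
\end{IEEEproof}

\section{Stability Analysis}\label{sec:stability}

\subsection{Local Stability of the Target}

Let $F$ be the set of views of $x^*$.

\begin{theorem}\label{thm:local}
Under Assumption~\ref{as:target}, some law $U_*$ stabilizes $x^*$.
For every $\nu$, it has trajectories $\gamma_1,\dots,\gamma_\nu:[5,\infty)\to\Sr$ that converge to $x^*$, satisfy \eqref{eq:paths}, and lie in any prescribed neighborhood of $x^*$.
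\end{theorem}
\begin{IEEEproof}
In each case we find two laws.
The first, $U_0$, has zero velocities on a normally attracting manifold $M^*$ through $x^*$.
The second, $Z_*$, has zero velocities at $x^*$ and satisfies $\xi_{Z_*}=-a$ on $M^*$, in coordinates $a$ centered at $x^*$.
By Lemma~\ref{lem:drift}, $U_*=U_0+\lambda_*Z_*$ then stabilizes $x^*$ for small $\lambda_*>0$.
We take $\gamma_k(\tau)=e^{-\lambda_*\tau}a_k$ in $M^*$, for suitable $a_k$ of equal small norm.

\emph{Case 1: $x^*\in\mathcal G$.}
Using cutoffs, let $U_0=(r-r_i(x^*))s$ near the view $q_i(x^*)$, for each $i$.
By \eqref{eq:J} and Lemma~\ref{lem:generic}(i), the set $M^*=\{\mathbf r=\mathbf r(x^*)\}$ is normally attracting near $x^*$.
Its dimension is $N-n\ge2$.
By Lemma~\ref{lem:generic}(ii), a small cube about $x^*$ in $M^*$ is recognizable.
Lemma~\ref{lem:synthesis} gives $Z_*$, and any distinct $a_k$ of equal small norm will do.

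\emph{Case 2: the regular polygon.}
Number the agents along the polygon.
Near the target view, the bearings of an agent are distinct and lie in an open half-plane, so they have an angular order up to reversal.
Let $g^-$ and $g^+$ be the extreme ones, let $\theta$ be the angle between them, and let $\theta^*=\pi(n-2)/n$.
Near the target view we take the ring law of \cite{source},
\begin{align*}
U_0=(\cos\theta-\cos\theta^*)(g^-+g^+).
\end{align*}
The vector $g^-+g^+$ has component $\sin\theta$ along the inward normal of either adjacent side.
So the version of \eqref{eq:J} for the ring gives
$\dot y=-\rho\sin^2\theta^*\,Ly+O(\|y\|^2)$,
where $y_i=\theta_i-\theta^*$ and $L$ is the Laplacian of the ring with weights $1/\ell_{i,i+1}$.
Since $\sum_iy_i=0$, the equiangular shapes form a normally attracting manifold $M^*$.

As coordinates on $M^*$ take $a_i=\ell_{i,i+1}/\sum_j\ell_{j,j+1}-1/n$.
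Since the polygon closes, $a$ ranges over a neighborhood of $0$ in the real span of the Fourier modes $2,\dots,n-2$.
The dihedral renumberings act orthogonally and faithfully on this space.

On $M^*$, the $n-2$ gaps between the consecutive bearings of one agent determine the shape smoothly.
Indeed, each vertex is the intersection of a known ray from that agent with the side leaving the previous vertex at the angle $\theta^*$.
Conversely, any gaps near $\pi/n$ with sum $\theta^*$ yield an equiangular polygon in this way.

Given a view near the target view, multiply its gaps by $\theta^*/\theta$ and build this polygon around the same bisector.
Let $Z_*$ be the velocity of the viewer in the lift of the field $-a$, multiplied by a cutoff that equals $1$ near the target view.
The field and its lift commute with dihedral renumberings.
So $Z_*$ is a well-defined law, and $\xi_{Z_*}=-a$ on $M^*$ near $x^*$.

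The reconstruction also shows that, on $M^*$, $q_i(x)=q_j(x')$ only if a dihedral renumbering takes $(i,x)$ to $(j,x')$.
Likewise, a view has a symmetry only if a reflection of the numbering fixes the shape.
Choose the $a_k$ in distinct dihedral orbits with trivial stabilizers.
Then the $\gamma_k$ lie in $\Sr$, and the map in \eqref{eq:paths} is injective and misses $F$.
It is an immersion by \eqref{eq:kernel}, because the gaps determine $a$ smoothly.
\end{IEEEproof}

\subsection{Convergence to a Locked Formation}

From now on, $z(0)$ is random with a given density, and $\delta\in(0,1)$ is fixed.
Renumbering commutes with \eqref{eq:loop}, so we may number the agents in increasing order of $r_i$ at time $0$.
The initial shape then has an absolutely continuous distribution $\mu$ on the open set $\{x\in\mathcal G:r_1<\dots<r_n\}$.
Choose a compact subset $K$ of this set whose interior has measure greater than $1-\delta$.

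There is $\kappa>0$ such that the following hold for all $x,x'\in K$.
\begin{itemize}
\item[(a)] The views of two different agents in $x$ are more than $\kappa$ apart.
\item[(b)] If $\dist(q_j(x),q_j(x'))\le\kappa$ for all $j$, $\mathbf r(x)=\mathbf r(x')$, and $q_i(x)=q_i(x')$ for some $i$, then $x=x'$.
\end{itemize}
Property (a) follows from compactness.
If (b) failed for every $\kappa$, a sequence of counterexamples would converge to a pair of shapes with the same views.
These shapes are equal by Lemma~\ref{lem:generic}(iii).
That contradicts the local injectivity of $(q_i,\mathbf r)$ given by Lemma~\ref{lem:generic}(ii).

Partition the views of $K$ into finitely many Borel sets of diameter less than $\kappa/2$.
Approximate these from inside by compact sets, with respect to the distributions of the $q_j$, and thicken the compact sets slightly.
This gives disjoint compact \emph{cells} $B_b\subset\Qr$ of diameter at most $\kappa$ such that the open set
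\begin{align*}
\mathcal D=\{x\in\operatorname{int}K:\ \text{every }q_j(x)\text{ lies in the interior of a cell}\}
\end{align*}
has $\mu(\mathcal D)>1-\delta$.
Fix a compact $K_1\subset\mathcal D$ with $\mu(K_1)>1-\delta$.

In \eqref{eq:law}, take cutoffs $\chi_b$ with disjoint supports and $\chi_b=1$ on $B_b$.
Take $\omega_b\in(\Omega,2\Omega)$ and $\beta_b\in(0,2\pi)$.
If $q_j(x)\in B_{b(j)}$, the \emph{phase} of agent $j$ is $\phi_j=\omega_{b(j)}r_j+\beta_{b(j)}$.
The set of \emph{locked} shapes is
\begin{align*}
M=\{x\in\mathcal D:\ \phi_j\in2\pi\mathbb Z\ \text{for all }j\}.
\end{align*}
Since $J$ is invertible, $\mathbf r$ is a submersion on $\mathcal D$.
Hence $M$ is a manifold of dimension $m=N-n\ge2$.

\begin{lemma}\label{lem:lock}
If $\Omega$ is large enough, the following holds for all choices of the $\omega_b$ and $\beta_b$.
The manifold $M$ is normally attracting for $\xi_{U_1}$, and almost every trajectory of $U_1$ from $K_1$ converges to a point of $M$.
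\end{lemma}
\begin{IEEEproof}
Let $W=\diag(\omega_{b(j)})$.
While a trajectory stays in $\mathcal D$, the cells of its agents do not change, and \eqref{eq:J} gives $\dot\phi=-WJW\sin\phi$.
Put $V=-\sum_j\cos\phi_j$.
With constants $c,C>0$ that depend only on $K$,
\begin{align*}
\dot V\le-c\,\Omega^2\|\sin\phi\|^2,\qquad \|\dot x\|\le C\Omega\|\sin\phi\|.
\end{align*}
Moreover $\|\sin\phi\|^2\ge\sum_j(1-|\cos\phi_j|)\ge\dist(V,\mathbb Z)$.
Along a nonconstant trajectory $V$ is strictly decreasing.
Its length while it stays in $\mathcal D$ is therefore at most
\begin{align*}
\frac{C}{c\,\Omega}\int\frac{-\dot V}{\|\sin\phi\|}\,dt
\le\frac{C}{c\,\Omega}\int_{-n}^{n}\frac{dV}{\sqrt{\dist(V,\mathbb Z)}}
=\frac{4\sqrt2\,nC}{c\,\Omega}.
\end{align*}
For large $\Omega$, every trajectory from $K_1$ thus stays in a compact subset of $\mathcal D$ and has finite length.
It converges to an equilibrium, where $\sin\phi=0$.

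At such an equilibrium, the nonzero eigenvalues are those of $-WJW\diag(\cos\phi_j)$.
This matrix is similar to a symmetric matrix that is congruent to $-\diag(\cos\phi_j)$.
On $M$ it has $n$ negative eigenvalues, and at any other equilibrium it has a positive one.
Lemma~\ref{lem:standard}(i) finishes the proof.
\end{IEEEproof}

\subsection{Recognizing a Locked Formation}

Fix $\Omega$ as in Lemma~\ref{lem:lock}.
The next lemma is the central step.

\begin{lemma}\label{lem:recognize}
For almost every choice of the $\omega_b$ and $\beta_b$, there is an open set $M_0\subset M$ of full measure in $M$ on which $(i,x)\mapsto q_i(x)$ is an injective immersion.
\end{lemma}
\begin{IEEEproof}
The map is an immersion by Lemma~\ref{lem:generic}(ii), because $\mathbf r$ is locally constant on $M$.

Let $\hat M\supset M$ be the compact set of $x\in K$ whose views all lie in cells and whose phases all lie in $2\pi\mathbb Z$.
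For $x\in\hat M$, give agent $j$ the pair $(b,k)$ such that $q_j\in B_b$ and $\phi_j=2\pi k$.
This pair is a function of $q_j$, and it fixes
\begin{align*}
r_j=L_{b,k}:=(2\pi k-\beta_b)/\omega_b .
\end{align*}
Call the list of the $n$ pairs the \emph{code} of $x$.
The code is locally constant on $\hat M$, and only finitely many codes occur over all parameter values.
By (a), the $n$ cells in a code are distinct.

Call $x\in M$ \emph{ambiguous} if $q_i(x)=q_{i'}(x')$ for some $x'\in\hat M$ with $(i',x')\ne(i,x)$.
We show that the ambiguous set is closed in $M$ and, for almost all parameters, null.
Its complement is then the required $M_0$.

\emph{Step 1: the code of $x'$ contains a pair that is not in the code of $x$.}
Otherwise the two codes consist of the same $n$ pairs.
Both are sorted by the value of $r_j$, so they are the same list.
Then $\mathbf r(x)=\mathbf r(x')$ and $i=i'$, and (b) gives $x=x'$, a contradiction.
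So $x$ is ambiguous exactly when it shares a view with a shape of $\hat M$ that has a different code.
By compactness of $\hat M$, this is a closed condition in $M$.

\emph{Step 2: the ambiguous set is null.}
Fix the two codes and the indices $i,i'$.
Fix an agent $l$ whose pair $(b,k)$ in $x'$ is absent from the code of $x$.
Then $l\ne i'$, since equal views have equal pairs.
If the code of $x$ uses the cell $B_b$, let $(b,k_0)$ be its pair there.
Otherwise put $k_0=k+1$.

Since $k_0\ne k$, the map $(\omega_b,\beta_b)\mapsto(L_{b,k_0},L_{b,k})$ is a diffeomorphism onto an open set.
Use $L_{b,k}$ as one parameter, and let $\psi$ collect $L_{b,k_0}$ and the parameters of the other cells.
Every level in the two codes except $L_{b,k}$ depends only on $\psi$.
So does the part of $M$ that has the code of $x$.

Fix $\psi$ and a point $x$ in that part.
Consider the shapes $x'\in K$ with $q_{i'}(x')=q_i(x)$ and with $r_j(x')$ at its prescribed level for all $j\ne i',l$.
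They form a compact set, which is discrete by Lemma~\ref{lem:generic}(ii), and hence finite.
Ambiguity requires $L_{b,k}=r_l(x')$ for one of them, so it occurs for only finitely many values of $L_{b,k}$.
The set of such triples $(\psi,x,L_{b,k})$ is $\sigma$-compact, so Fubini's theorem applies.
For almost all parameters, the ambiguous $x$ of this type form a null set.
There are only finitely many types.
\end{IEEEproof}

\section{Formation Behaviors in the Large}\label{sec:behavior}

Fix parameters as in Lemma~\ref{lem:recognize}.
Remove from $M_0$ the finitely many shapes that have a view in $F$.
By Lemmas~\ref{lem:lock} and~\ref{lem:standard}(ii), almost every trajectory of $U_1$ from $K_1$ converges to a point of $M_0$, and the limit has an absolutely continuous distribution.

Choose finitely many disjoint closed coordinate cubes in $M_0$ whose interiors contain the limit with probability greater than $1-\delta$.
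Enlarge them slightly to disjoint cubes $\Sigma_1,\dots,\Sigma_\nu\subset M_0$.
Reparametrize so that $\Sigma_k=[-4,4]^m$ and the original cube is $[-1,1]^m$.
Near $\Sigma_k$ use coordinates $(\tau,w,y)$, with $\tau\in\R$, $w\in\R^{m-1}$ and $M=\{y=0\}$.
We measure $w$ in the maximum norm.

Let $h\ge0$ be smooth, with $h(\tau)=0$ for $\tau\le2$ and $h(\tau)=1$ for $\tau\ge3$.
The union of the cubes is recognizable.
Lemma~\ref{lem:synthesis} gives laws $Z$ and $Z'$, supported in $\Q\setminus F$, such that on every cube
\begin{align*}
\xi_Z=(h(\tau),-w,0),\qquad \xi_{Z'}=(1,0,0).
\end{align*}
Put $U_2^\eta=U_1+\lambda(Z+\eta Z')$ for $\eta\in[0,1]$.
In the $k$th chart define
\begin{align*}
A_k=\{(\tau,0,0):-2\le\tau\le3\},\qquad x_k=(3,0,0).
\end{align*}
Let $T_\epsilon$ be the union over all charts of the open sets $\{|\tau|<3/2,\ \|w\|<\epsilon,\ \|y\|<\epsilon\}$.

\begin{lemma}\label{lem:funnel}
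There are $\lambda>0$ and a compact set $K_2$ with $\mu(K_2)>1-\delta$ such that the following hold.

(i) For every $\epsilon>0$, every trajectory of $U_2^0$ from $K_2$ enters $T_\epsilon$.

(ii) For every neighborhood $\mathcal N$ of $\bigcup_kA_k$ there is $\epsilon>0$ with this property.
For all $\eta\in(0,1]$, every trajectory of $U_2^\eta$ from $T_\epsilon$ reaches $\tau=3$ and stays in $\mathcal N$ until then.
The point of arrival tends to the corresponding $x_k$, uniformly as $\eta\to0$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:drift}, for $\lambda\le\lambda_0$ and $\|y(0)\|\le\epsilon_0$ we have, over each cube,
\begin{align}\label{eq:slow}
\dot\tau=\lambda(h(\tau)+\eta)+e_1,\qquad \dot w=-\lambda w+e_2,\qquad
\max\{\|y\|,|e_1|,\|e_2\|\}\le Ce^{-ct}\|y(0)\|.
\end{align}
The constants do not depend on $\lambda$ or $\eta$.
Decrease $\epsilon_0$ so that $C\epsilon_0/c<1/4$.

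(i) Choose a compact $K_2$ with $\mu(K_2)>1-\delta$ whose limits under $U_1$ lie in the open cubes $(-1,1)^m$.
Every trajectory of $U_1$ from $K_2$ enters one of the open sets $\{|\tau|<1,\ \|w\|<1,\ \|y\|<\epsilon_0\}$.
By compactness and continuous dependence, the same is true for $U_2^0$ when $\lambda$ is small.
Fix such a $\lambda\le\lambda_0$.
From then on, \eqref{eq:slow} with $\eta=0$ keeps $|\tau|$ and $\|w\|$ below $5/4$, and it gives $w\to0$ and $y\to0$.

(ii) Let $\epsilon\le\min\{\epsilon_0,1\}$ and start in $T_\epsilon$.
Until $\tau$ reaches $3$, \eqref{eq:slow} gives
\begin{align*}
\|y\|\le C\epsilon,\qquad \|w\|\le(1+C/c)\epsilon,\qquad \tau(t)\ge-7/4+\lambda\eta t .
\end{align*}
So $\tau$ does reach $3$, and for small $\epsilon$ the trajectory stays in $\mathcal N$ until then.
Before $\tau$ first reaches $2$ we also have $\tau(t)\le7/4+\lambda\eta t$.
The passage therefore takes time at least $1/(4\lambda\eta)$.
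By \eqref{eq:slow}, $w$ and $y$ decay exponentially with bounds independent of $\eta$, which proves the last claim.
\end{IEEEproof}

It remains to carry the shapes $x_k$ to the target.
This changes the law by a large amount, and an agent may meet the changed views in the wrong formation.
We confine the change to a thin neighborhood of finitely many curves, which most trajectories miss.
We choose $\eta$ last, so that the formations enter the paths with whatever accuracy that neighborhood demands.

\begin{theorem}\label{thm:main}
Let $d\in\{2,3\}$ and $n\ge6$, and let $x^*$ satisfy Assumption~\ref{as:target}.
Let $z(0)$ have any probability density on $\R^{dn}$, and let $\delta\in(0,1)$.
There is a law $U$, depending on these data, that stabilizes $x^*$ and has the following property.
With probability at least $1-\delta$, the solution of \eqref{eq:loop} exists for all $t\ge0$, no two agents collide, and $z(t)$ converges exponentially to a configuration that has the shape $x^*$ up to renumbering.
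\end{theorem}
\begin{IEEEproof}
We choose the paths, then the region in which the law may be changed, then the change $Y$, and finally $\eta$.

\emph{Step 1: the paths.}
For $\tau\in[-2,4]$ let $\gamma_k(\tau)=(\tau,0,0)\in\Sigma_k$.
For $\tau\ge5$ let $\gamma_k$ be the trajectories of Theorem~\ref{thm:local}, taken so close to $x^*$ that their views miss the views of the cubes.
Then \eqref{eq:paths} holds.
Extend the paths to $[-2,\infty)$ by Lemma~\ref{lem:curves}(ii).
For $\tau_0\ge4$, let $\Gamma(\tau_0)$ consist of $F$ and the views of all $\gamma_k([\tau_0,\infty))$.
This set is compact because $\gamma_k(\tau)\to x^*$.
By \eqref{eq:paths}, the set $\Gamma=\Gamma(4)$ is disjoint from the views of the $A_k$.

\emph{Step 2: the region.}
Choose a compact neighborhood $\mathcal N$ of $\bigcup_kA_k$ whose views miss $\Gamma$.
Take $\epsilon$ from Lemma~\ref{lem:funnel}(ii).
By Lemma~\ref{lem:curves}(i) applied to $\Gamma\cap\Qr$, almost every trajectory of $U_2^0$ stays in $\Sr$ and has no view in $\Gamma$.
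By Lemma~\ref{lem:funnel}(i), almost every $x\in K_2$ therefore has a time $t_x$ and a compact neighborhood with two properties.
All trajectories of $U_2^0$ from the neighborhood are in $T_\epsilon$ at time $t_x$, and none has a view in $\Gamma$ during $[0,t_x]$.

Finitely many of these neighborhoods have a union $K_3$ with $\mu(K_3)>1-\delta$.
The corresponding trajectory segments form a compact set.
Choose a compact neighborhood $O$ of $\Gamma$ that misses their views and the views of $\mathcal N$.
By continuous dependence, for all small $\eta$ every trajectory of $U_2^\eta$ from $K_3$ reaches $T_\epsilon$ without a view in $O$.

\emph{Step 3: the change.}
Take a cutoff $\chi$ supported in $\operatorname{int}O$ that equals $1$ near $F$ and vanishes on the views of all $\gamma_k([3,4])$.
Put $Y_1=\chi\,(U_*-U_2^0)$.
Choose $\tau_1\ge5$ with $\chi=1$ on $\Gamma(\tau_1)$.
Let $f>0$ be smooth, with $f=\lambda$ on $[3,4]$ and $f=1$ on $[5,\infty)$.
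Define
\begin{align*}
X(\gamma_k(\tau))=f(\tau)\gamma_k'(\tau)-\xi_{U_2^0+Y_1}(\gamma_k(\tau)),\qquad \tau\ge3.
\end{align*}
This vanishes for $\tau\le4$ and for $\tau\ge\tau_1$.
The set $\bigcup_k\gamma_k([3,\tau_1+1])$ is recognizable by \eqref{eq:paths}.
Lemma~\ref{lem:synthesis} gives a law $Y_2$ with $\xi_{Y_2}=X$ on this set, supported in $(\operatorname{int}O)\setminus\Gamma(\tau_1+1)$.
Put $Y=Y_1+Y_2$ and $U^\eta=U_2^\eta+Y$.
Then:
\begin{itemize}
\item[(A)] $U^\eta=U_2^\eta$ at all views outside $O$.
\item[(B)] $U^\eta=U_*$ on a neighborhood of $F$ that does not depend on $\eta$.
\item[(C)] The trajectory of $U^0$ from $x_k$ runs along $\gamma_k$ with $\dot\tau=f(\tau)$, and so converges to $x^*$.
\end{itemize}

\emph{Step 4: the choice of $\eta$.}
By (B), every $U^\eta$ stabilizes $x^*$, and one open neighborhood $\mathcal B$ of $x^*$ lies in the basin of attraction for all $\eta$.
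By (C), the trajectory of $U^0$ from each $x_k$ enters $\mathcal B$ in finite time.
By continuous dependence, there is a neighborhood $\mathcal N'$ of $\{x_1,\dots,x_\nu\}$ such that, for all small $\eta$, every trajectory of $U^\eta$ from $\mathcal N'$ enters $\mathcal B$.

Fix $\eta>0$ small enough for this and for Step 2, and so small that the arrival points in Lemma~\ref{lem:funnel}(ii) lie in $\mathcal N'$.
A trajectory of $U_2^\eta$ from $K_3$ reaches $T_\epsilon$ and then travels inside $\mathcal N$ to $\mathcal N'$.
Up to that moment it has no view in $O$, so by (A) it is also a trajectory of $U^\eta$.
Hence every trajectory of $U=U^\eta$ from $K_3$ converges to $x^*$.
Since $\mu(K_3)>1-\delta$, Remark~\ref{rem:time} completes the proof.
\end{IEEEproof}

\begin{remark}
Since $\mathcal G$ is dense, any pattern of $n\ge6$ points can be formed up to similarity to any prescribed accuracy, with probability at least $1-\delta$.
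Multiplying $U$ by a positive constant only rescales time, so any positive speed limit can be respected.
\end{remark}

\begin{remark}
No law succeeds from every initial configuration.
By equivariance, agents that start on a line have velocities along that line and never leave it.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Six or more identical memoryless agents that all see each other can form a generic shape in the plane or in space, or a regular polygon in the plane, from unordered local bearings alone.
For a given density of initial positions, a suitable smooth law makes the probability of collision-free convergence as close to one as desired.

Three questions remain open.
The first is whether a single law can succeed with probability one.
The second is whether the law can be made simple and fast, since our construction may use very many cubes and very small gains.
The third is whether all-to-all sensing can be replaced by a limited range or field of view.

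\end{document}
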